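# When One Critic Suffices: Optimal Target-Drift Bounds in Multi-Constraint RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian actor–critic methods either train a mixed critic on the penalized reward or keep a dedicated critic for every signal. Yang, Huang and Wang (2026) bound the actor-gradient bias of the mixed critic by $O(\alpha/\eta+\beta/\eta)$, where $\alpha,\beta,\eta$ are the actor, dual and critic stepsizes. They remove the dual term $\beta/\eta$ by using $m+1$ critics for $m$ constraints. We show that one critic also removes it, if it is trained on look-ahead multipliers and then averaged. The bound holds at every iteration, under Markovian sampling, and without timescale separation. Under a smoothness condition, looking ahead in the policy as well reduces the drift to $\alpha(\alpha+\beta)/\eta^2$. We then determine, up to constants, the minimax bias for every number of training signals. When there are many constraints, dual motion costs $\beta^{1/3}$ for the best classical mixed critic and $\beta^{1/2}$ for the best single critic.

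## 1. Introduction

Safe reinforcement learning is commonly posed as a constrained Markov decision process (CMDP; Altman, 1999) and solved by a primal–dual actor–critic method. Applications such as power-grid control impose many constraints at once, so the designer must decide how many critics to train. One critic is cheap, but its target moves with the Lagrange multipliers. One critic per signal avoids this motion, at a cost that grows with the number of constraints.

Yang, Huang and Wang (2026), henceforth YHW, compare the two designs through the actor-gradient bias $B_t$. Their main result (their Theorem 4.7) states that a mixed critic satisfies

$$
\limsup_{t\to\infty}\mathbb E|B_t|\le C\Big(\limsup_{t\to\infty}\frac{\alpha_t}{\eta_t}+\limsup_{t\to\infty}\frac{\beta_t}{\eta_t}\Big).\tag{1}
$$

For dedicated critics the second term is absent (their Theorem 4.9). Both results are asymptotic upper bounds, and both right-hand sides vanish under their stepsize assumption, as their Appendix O notes. This leaves open whether the dual term is forced by having one critic, and how many critics are really needed.

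We answer both questions for linear critics. Our contributions are as follows.

1. We construct a single critic whose finite-time bias bound has no $\beta_t/\eta_t$ term, for any number of constraints (Theorem 4.5). A variant for smooth problems has only second-order drift, which also improves on the dedicated-critic bound (Theorem 4.6).
2. We show that this critic reproduces the output of $m+1$ averaged dedicated critics, up to a lower-order error when $\beta_t/\eta_t\to0$ (Theorem 4.7).
3. We give matching upper and lower bounds on the bias for every number of training signals, and for the whole class of classical mixed critics (Theorem 4.8).

## 2. Related Work

Constrained actor–critic methods are classically analyzed with the multiplier on the slowest timescale (Borkar, 2005). Finite-time analyses include Zeng et al. (2021) and Panda and Bhatnagar (2023). In practice the dual stepsize often far exceeds the actor's (Baelde, 2026). PID and optimistic methods (Stooke et al., 2020; Moskovitz et al., 2023) modify the primal–dual dynamics, whereas we modify only the critic. The closest work is YHW, whose model and bias measure we adopt. General tracking theory (Cutler et al., 2023; Khodadadian, 2026) gives error $\sqrt\eta+(\alpha+\beta)/\eta$ for a target moving at speed $\alpha+\beta$. Khodadadian shows that the resulting cube-root rate is optimal for generic drift. We go below that rate because the dual motion is observed and enters the target linearly.

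Several tools are borrowed. Querying at an extrapolated point to cancel the lag of an average appears in Wang et al. (2017), in the implicit gradient transport of Arnold et al. (2019), and in Cutkosky and Mehta (2020). Those methods average direct samples of the quantity being tracked. Here that quantity solves an unknown linear system, and the multiplier increments may be correlated with the Markov noise. We therefore smooth the extrapolation and combine it with the averaging argument of Polyak and Juditsky (1992) and the Poisson-equation method (Benveniste et al., 1990). The lower bounds use Le Cam's method (Tsybakov, 2009), a measurement-budget argument as in adaptive sensing (Arias-Castro et al., 2013), and a data-processing step in the spirit of Zamir (1998).

## 3. Problem Formulation

Consider a CMDP with discount $\gamma$, signal vector $x=(r,c_1,\dots,c_m)$ and policies $\pi_\theta$, where $\theta$ ranges over a Euclidean space. With $w_t=(1,-\lambda_t)$, the penalized reward at iteration $t$ is $w_t^\top x$. For features $\phi(s,a)\in\mathbb R^d$, the projected Bellman equation has coefficients and solution

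$$
A(\theta)=\mathbb E_\theta[\phi(\phi-\gamma\phi')^\top],\qquad b(\theta)=\mathbb E_\theta[\phi\,x^\top],\qquad W(\theta)=A(\theta)^{-1}b(\theta).
$$

Here $\phi'$ is the next feature vector and the expectation is stationary. The critic's target is $\omega_t^\star=W(\theta_t)w_t$. As in YHW, an estimate $\omega_t$ causes the actor-gradient bias

$$
B_t=\mathbb E_t\big[\nabla_\theta\log\pi_{\theta_t}(a|s)\,\phi(s,a)^\top\big]\,(\omega_t-\omega_t^\star),
$$

where $\mathbb E_t$ averages over the actor's on-policy sample given the history $\mathcal F_t$.

Transition $t$ supplies samples $\hat A_t,\hat b_t$. A critic with parameter $u$, trained on the scalar signal $h^\top x$, has the sampled and mean temporal-difference (TD) directions

$$
\hat F_t(u,h)=\hat b_th-\hat A_tu,\qquad F(\theta)(u,h)=b(\theta)h-A(\theta)u .
$$

Let $\mathbf e_0,\dots,\mathbf e_m$ be the coordinate vectors. We compare three architectures.

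**Mixed-critic (classical) methods** use only weights $h$ in the span of $\mathbf e_0$ and $(0,\lambda_t)$. This covers both the one-estimator and the two-estimator design of YHW.

**Dedicated-critic methods** train one critic on each of $\mathbf e_0,\dots,\mathbf e_m$.

**The look-ahead critic** is defined as follows. Put $\kappa_t=\sqrt{\eta_t}$. For any sequence $v_t$, define its smoothed version $\bar v_t$ and its look-ahead $\tilde v_t$ by

$$
\bar v_0=v_0,\qquad \tilde v_t=\bar v_t+\frac{v_t-\bar v_t}{\kappa_t},\qquad \bar v_{t+1}=(1-\eta_t)\bar v_t+\eta_t\tilde v_t.\tag{2}
$$

Starting from $u_0=\omega_0=0$, run

$$
u_{t+1}=u_t+\kappa_t\hat F_t(u_t,\tilde w_t),\qquad \omega_{t+1}=(1-\eta_t)\omega_t+\eta_tu_t.\tag{3}
$$

The actor uses $\omega_t$. The method makes one TD update per transition and stores $O(d+m)$ numbers, against $d(m+1)$ for dedicated critics.

## 4. Theoretical Analysis: How Many Critics Multi-Constraint Problems Need

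We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_1$ for the $\ell_1$ norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Pairs have norm $|(u,h)|=|u|+|h|_1$. Fix $L\ge4$ and $\mu\in(0,\frac12]$. The constants $C$ and $\bar\eta\in(0,1]$ depend only on $L$ and $\mu$, and $C$ may change from line to line. The threshold $\bar\eta$ is fixed in Appendix C.

**Assumption 4.1** (Stepsizes). The stepsizes are deterministic, with $0<\eta_t\le\bar\eta$ and $0\le\alpha_t,\beta_t\le\eta_t$. Each $v\in\{\eta,\alpha,\beta\}$ satisfies $v_{t+1}\le v_t\le(1+\eta_t/16)v_{t+1}$.

**Assumption 4.2** (Bounded actor and dual updates). The iterates $\theta_t,\lambda_t$ are adapted, and almost surely

$$
|\theta_{t+1}-\theta_t|\le L\alpha_t,\quad |\lambda_{t+1}-\lambda_t|_1\le L\beta_t,\quad |\lambda_t|_1\le L,\quad |\nabla_\theta\log\pi_{\theta_t}|\,|\phi|\le L.
$$

**Assumption 4.3** (Critic regularity). The map $F$ is $L$-Lipschitz, and $|F(\theta)|\le L$ and $u^\top A(\theta)u\ge\mu|u|^2$ for all $\theta,u$. If transition $t$ is drawn under an adapted parameter $\vartheta_t$, then

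$$
\hat F_t=F(\vartheta_t)+M_{t+1}+H_t-H_{t+1}+R_{t+1}\tag{4}
$$

for adapted linear maps satisfying

$$
\mathbb E[M_{t+1}\mid\mathcal F_t]=0,\quad \mathbb E[|M_{t+1}y|^2\mid\mathcal F_t]\le L^2|y|^2\ \text{ for all }y,\quad |H_t|\le L,\quad |R_{t+1}|\le L|\vartheta_{t+1}-\vartheta_t|.
$$

Assumption 4.1 allows constant steps. It also allows schedules proportional to $(1+t/t_0)^{-p}$ with $p\in[0,1]$ and $t_0\ge16/\eta_0$. The ratios $\alpha_t/\eta_t$ and $\beta_t/\eta_t$ need not vanish, and any bound on them can be absorbed into $L$. Assumption 4.2 lets the actor and the multipliers depend on the critic. The additive-noise model of YHW is the case $H=R=0$ of Assumption 4.3, and Appendix B verifies (4) along a Markov trajectory.

The assumptions make $A^{-1}$ and $W$ bounded and Lipschitz. Sampling is on-policy, $\vartheta_t=\theta_t$, except in Theorem 4.6. Define

$$
\Gamma_t=\prod_{j<t}(1+\eta_j/16)^{-1}\le\frac{\eta_t}{\eta_0},\qquad \varepsilon_t=\sqrt{\eta_t}+\frac{\alpha_t}{\eta_t}+\Gamma_t .
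$$

The three terms of $\varepsilon_t$ account for noise, policy drift and initialization.

### 4.1. Look-Ahead Critic in Multi-Constraint CMDPs

Let $S_t$ be the averaged TD residual and $Y_t$ the averaged drift:

$$
S_0=0,\quad S_{t+1}=(1-\eta_t)S_t+\eta_t\big(u_t-W(\theta_t)\tilde w_t\big),\qquad Y_t=\omega_t-S_t-W(\theta_t)\bar w_t .
$$

Equations (2) and (3) give the exact identities

$$
Y_{t+1}=(1-\eta_t)Y_t-\big(W(\theta_{t+1})-W(\theta_t)\big)\bar w_{t+1},\tag{5}
$$

$$
\omega_t-\omega_t^\star=S_t+Y_t+W(\theta_t)(\bar w_t-w_t).\tag{6}
$$

The increment $\lambda_{t+1}-\lambda_t$, which produces the dual term in (1), does not occur in (5).

**Lemma 4.4** (Residual bound). *Under Assumptions 4.1–4.3,*

$$
\|S_t\|\le C\sqrt{\eta_t},\qquad |\bar w_t-w_t|_1\le 2L\beta_t/\sqrt{\eta_t},\qquad |\bar w_t|_1\le1+L.
$$

*Proof.* See Appendix C. □

**Theorem 4.5** (Bias of the look-ahead critic). *Under Assumptions 4.1–4.3, for every $m$ and every $t$,*

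$$
\|B_t\|\le C\Big(\sqrt{\eta_t}+\frac{\alpha_t}{\eta_t}+\Gamma_t\Big).\tag{7}
$$

*In particular, if $\eta_t\to0$ then $\limsup_t\mathbb E|B_t|\le C\limsup_t\alpha_t/\eta_t$, even when $\beta_t=\eta_t$.*

*Proof.* By (5), $|Y_{t+1}|\le(1-\eta_t)|Y_t|+C\eta_t\varepsilon_t$, and $|Y_0|\le C\varepsilon_0$. Lemma C.1 gives $|Y_t|\le C\varepsilon_t$. Insert this and Lemma 4.4 into (6), and use $\beta_t\le\eta_t$ and $|B_t|\le L|\omega_t-\omega_t^\star|$. □

One critic therefore attains the guarantee that YHW prove for $m+1$. For example, take $\eta_t\asymp t^{-2/3}$, $\alpha_t\asymp t^{-1}$ and $\beta_t\asymp t^{-7/10}$, which satisfy their stepsize assumption. The dual ratio in (1) decays like $t^{-1/30}$, while (7) is $O(t^{-1/3})$.

The same device can be applied to the policy that collects the critic's data.

**Theorem 4.6** (Second-order drift). *Suppose Assumptions 4.1–4.3 hold and $F$ has an $L$-Lipschitz derivative. Run (3) on transitions drawn under $\vartheta_t=\tilde\theta_t$. Then the bias at $(\theta_t,\lambda_t)$ satisfies*

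$$
\|B_t\|\le C\Big(\sqrt{\eta_t}+\frac{\alpha_t(\alpha_t+\beta_t)}{\eta_t^2}+\Gamma_t\Big).
$$

*Proof.* See Appendix D. □

This drift term is the dedicated-critic term of YHW multiplied by $(\alpha_t+\beta_t)/\eta_t$, a factor that tends to zero under their assumptions.

### 4.2. Comparison with Dedicated Critics

Run (3) once for each $i\in\{0,\dots,m\}$, on the same transitions, with $\mathbf e_i$ in place of $\tilde w_t$. Collect the TD iterates and their averages as the columns of $U_t$ and $\Omega_t$. The dedicated estimate is $\Omega_tw_t$, and we call its bias $B_t^{\rm ded}$.

**Theorem 4.7** (Equivalence with dedicated critics). *Under Assumptions 4.1–4.3,*

$$
\|B_t-B_t^{\rm ded}\|\le C\sqrt{m+1}\;\frac{\beta_t}{\eta_t}\,\varepsilon_t .
$$

*Proof.* See Appendix E. □

The ratio $\beta_t/\eta_t$ now multiplies the error bound instead of adding to it. For fixed $m$ and $\beta_t/\eta_t\to0$, the two designs give the same actor gradient up to $o(\varepsilon_t)$.

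### 4.3. Minimax Bias for Any Number of Critics

We now remove all restrictions on stepsizes, memory and update rules. At step $t$, a *$k$-signal method* sees $(\theta_j,\lambda_j)_{j\le t}$ and its earlier observations. It chooses weights $h^1,\dots,h^k\in\mathbb R^{m+1}$, possibly at random, and observes the features, $\hat A_t$, and $\hat b_th^1,\dots,\hat b_th^k$. At time $T$ it sees $(\theta_T,\lambda_T)$ and outputs $\omega_T$. Any scheme that updates $k$ critics per transition is such a method.

Fix $T\ge1$ and $\alpha,\beta\in[0,1]$. Consider all problems satisfying Assumption 4.3 and the last two bounds of Assumption 4.2, together with all deterministic paths such that

$$
|\theta_{t+1}-\theta_t|\le\alpha,\qquad |\lambda_{t+1}-\lambda_t|_1\le\beta .
$$

Let $\mathcal R_k$ be the infimum over $k$-signal methods of the worst-case value of $\mathbb E|B_T|$. Define $\mathcal R_{\rm mix}$ in the same way for methods whose weights lie in the span of $\mathbf e_0$ and $(0,\lambda_t)$.

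**Theorem 4.8** (Minimax bias). *Let $1\le k\le m+1$, $q=\lceil(m+1)/k\rceil$ and $\Delta(j)=(j\alpha)^{1/3}+(j/T)^{1/2}$. Up to factors depending only on $L$ and $\mu$,*

$$
\mathcal R_k\asymp\Delta(1)+\min\{\beta^{1/2},\,\Delta(q)\},\tag{8}
$$

*and, for $m\ge2$,*

$$
\mathcal R_{\rm mix}\asymp\Delta(1)+\beta^{1/3}.\tag{9}
$$

*Proof.* See Appendix F. □

The theorem has three consequences.

- No stepsize rule or post-processing removes the dual drift of a classical mixed critic. Its training signal has to change.
- If $\beta\lesssim\alpha^{2/3}+1/T$, one look-ahead critic is optimal even among methods that observe every signal.
- To beat $\beta^{1/2}$ by more than a constant, one needs both $q\alpha\ll\beta^{3/2}$ and $q\ll\beta T$. For fixed $\alpha,\beta,T$, the number of critics must then grow linearly in $m$.

## 5. A Simple CMDP Bandit Problem

One family of problems gives all the lower bounds. It is indexed by a constraint $I\in\{1,\dots,m\}$ and a sign $\sigma$. An action is a pair of signs $(\phi,\chi)$, whose first entry is the only feature. The policy is

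$$
\pi_\theta(\phi,\chi)\propto\exp\big(\theta^{(1)}\phi+\theta^{(2)}\chi\big).
$$

The state is redrawn independently at each step. It consists of independent fair signs $\chi_1,\dots,\chi_m$ and independent variables $\xi_1,\dots,\xi_m$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Set $\gamma=\frac12$, $r=0$ and

$$
c_i=\tfrac12+\tfrac14\phi X_i\in[0,1],\qquad X_I=\sigma\chi+\xi_I,\qquad X_i=\chi_i+\xi_i\quad(i\ne I).
$$

Then $A(\theta)=1-\frac12\tanh^2\theta^{(1)}$. The entry of $b(\theta)$ for cost $i$ is $\frac12\tanh\theta^{(1)}+\frac\sigma4\mathbf 1\{i=I\}\tanh\theta^{(2)}$. The score has norm at most $2\sqrt2$, and Assumption 4.3 holds with $L=4$, $\mu=\frac12$ and $H=R=0$.

We use paths with $\theta_t^{(1)}=0$ and $\tau_t:=\tanh\theta^{(2)}_t\in[0,\frac12]$. Along such a path,

$$
\omega_T^\star=-\sigma\lambda_{T,I}\,\tau_T/4,\qquad |B_T|=|\omega_T-\omega_T^\star|.\tag{10}
$$

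Let $\Pi_t$ be the orthogonal projection of $\mathbb R^m$ onto the span of the cost parts of the weights chosen at step $t$. Let $\mathbb E^0$ denote expectation along the same path when $\sigma\chi$ is replaced by an independent fair sign.

**Lemma 5.1** (Information bound). *If $\sum_{t<T}\tau_t^2\,\mathbb E^0|\Pi_t\mathbf e_I|^2\le1/160$, then $\mathbb E|B_T|\ge\lambda_{T,I}\tau_T/8$ for at least one sign $\sigma$.*

*Proof.* See Appendix F. □

A classical mixed critic learns little about a constraint while its multiplier is small. A $k$-signal method can focus on a constraint as soon as its multiplier moves, but before that it must divide its attention among all $m$. These two effects give the exponents $1/3$ and $1/2$.

## 6. Conclusion

The dual term in (1) comes from training on the current multipliers. A single averaged critic trained on look-ahead multipliers removes it throughout the regime $\beta_t\lesssim\eta_t$. Further critics improve the worst-case order of the bias only when the multipliers move much faster than $\alpha^{2/3}+1/T$, and (8) says how many are then required.

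## A. Limitations

Like the theorems of YHW, our results concern linear critics and measure bias relative to the projected Bellman solution. They do not prove convergence of the primal–dual loop, and we report no experiments. Our stepsizes must vary slowly, and the tuned rates use knowledge of $\alpha$ and $\beta$. Theorem 4.6 needs critic data from a perturbed policy.

Theorem 4.8 takes the worst case over all paths obeying the speed limits, which is all that the proof of (1) uses about the updates. The hard paths depend on $T$ and are not claimed to be orbits of a particular primal–dual algorithm. The theorem assumes on-policy data and methods that see actions only through features, so it does not cover importance weighting. Finally, $k$ counts training signals per transition; the method attaining $\Delta(q)$ stores $m+1$ vectors.

## B. Markovian Sampling

**Lemma B.1.** *Suppose the features, signals and policy scores are bounded. Suppose also that the state kernels satisfy $\sup_{s,s'}\mathrm{TV}(P_\theta^j(s,\cdot),P_\theta^j(s',\cdot))\le C_0\varrho^j$ for all $\theta$ and $j$, with $\varrho<1$. Let $\hat F_t$ be the TD(0) direction formed from $(s_t,a_t,s_{t+1},a_t')$, with both actions drawn from $\pi_{\vartheta_t}$. Then $F$ is bounded and Lipschitz, and (4) holds for some $L$.*

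*Proof.* Let $\bar F(\theta,s)$ be the mean of $\hat F_t$ given $\vartheta_t=\theta$ and $s_t=s$. The score bound makes $\pi_\theta(\cdot|s)$ Lipschitz in total variation. Hence $\bar F(\theta,s)$ and $P_\theta(s,\cdot)$ are Lipschitz in $\theta$, uniformly in $s$.

Consider bounded functions modulo constants, with the oscillation norm. On this space $I-P_\theta$ has the inverse $\sum_jP_\theta^j$, of norm at most $C_0/(1-\varrho)$. The resolvent identity shows that this inverse is Lipschitz in $\theta$. Let $H(\theta,\cdot)$ be the representative of $(I-P_\theta)^{-1}\bar F(\theta,\cdot)$ that vanishes at a fixed state. It is bounded and Lipschitz in $\theta$, and

$$
H(\theta,s)-(P_\theta H(\theta,\cdot))(s)=\bar F(\theta,s)-F(\theta).
$$

The constant $F(\theta)$ is identified by integrating against the stationary law. This identity also shows that $F$ is bounded and Lipschitz. Now (4) holds with $H_t=H(\vartheta_t,s_t)$ and

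$$
M_{t+1}=\hat F_t-\bar F(\vartheta_t,s_t)+H(\vartheta_t,s_{t+1})-(P_{\vartheta_t}H(\vartheta_t,\cdot))(s_t),
$$

$$
R_{t+1}=H(\vartheta_{t+1},s_{t+1})-H(\vartheta_t,s_{t+1}).\qquad\square
$$

## C. Detailed Proof of the Residual Bound

Call a deterministic nonnegative sequence *$j$-slow* if its terms at $t$ and $t+1$ differ by a factor of at most $(1+\eta_t/16)^j$. Constants and the sequences $\kappa_t$, $\sqrt{\kappa_t}$, $\alpha_t/\eta_t$, $\beta_t/\eta_t$, $\Gamma_t$ and $\varepsilon_t$ are 1-slow. Sums preserve the order $j$, and products add orders.

**Lemma C.1** (Comparison). *Let $\delta_t$ be 4-slow and $\eta_t\le a_t\le1$. If $x_0\le2\delta_0$ and $x_{t+1}\le(1-a_t)x_t+a_t\delta_t$, then $x_t\le2\delta_t$ for all $t$.*

*Proof.* We have $(1+\eta_t/16)^4\le1+a_t/2$. By induction,

$$
x_{t+1}\le2(1-a_t/2)\delta_t\le2(1-a_t/2)(1+a_t/2)\delta_{t+1}\le2\delta_{t+1}.\qquad\square
$$

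**Lemma C.2** (Look-ahead filter). *Let $\rho_t$ be $\alpha_t/\eta_t$ or $\beta_t/\eta_t$, and suppose $|v_{t+1}-v_t|\le L\eta_t\rho_t$ in some norm. Put $\ell_t=\tilde v_t-\bar v_t$. Then $\bar v_t$ is a convex combination of $v_0,\dots,v_t$, and*

$$
v_t-\bar v_t=\kappa_t\ell_t,\qquad \bar v_{t+1}-\bar v_t=\eta_t\ell_t,
$$

$$
|\ell_t|\le2L\rho_t,\qquad|\ell_{t+1}-\ell_t|\le4L\kappa_t\rho_t,\qquad|\tilde v_{t+1}-\tilde v_t|\le6L\kappa_t\rho_t .
$$

*Proof.* The identities restate (2). They give $\bar v_{t+1}=(1-\kappa_t)\bar v_t+\kappa_tv_t$, which proves the convexity claim. The difference $D_t=v_t-\bar v_t$ satisfies $D_0=0$ and

$$
D_{t+1}=(1-\kappa_t)D_t+v_{t+1}-v_t .
$$

Lemma C.1 with $a_t=\kappa_t$ gives $|D_t|\le2L\kappa_t\rho_t$, and hence $|D_{t+1}-D_t|\le3L\eta_t\rho_t$. The remaining bounds follow from $1\le\kappa_t/\kappa_{t+1}\le1+\eta_t/16$ and

$$
\ell_{t+1}-\ell_t=\frac{D_{t+1}-D_t}{\kappa_{t+1}}+\Big(\frac{\kappa_t}{\kappa_{t+1}}-1\Big)\ell_t.\qquad\square
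$$

In the next two lemmas, assume $|\vartheta_{t+1}-\vartheta_t|\le6L\kappa_t$ and write $A_t=A(\vartheta_t)$ and $W_t=W(\vartheta_t)$. Let $\rho_t$ be any 1-slow sequence. Let $(p_t,h_t)$ be adapted, with $p_0=0$ and

$$
p_{t+1}=p_t+\kappa_t\hat F_t(p_t,h_t)+f_t,\qquad |h_t|_1\le\rho_t,\quad|h_{t+1}-h_t|_1\le\kappa_t\rho_t,\quad\|f_t\|\le\eta_t\rho_t.\tag{11}
$$

**Lemma C.3** (Stability). *If $\bar\eta$ is small enough, then $\|p_t\|\le C\rho_t$. Moreover, there is an adapted sequence $\hat p_t$ with $\|\hat p_t-p_t\|\le C\kappa_t\rho_t$ and*

$$
\hat p_{t+1}=\hat p_t+\kappa_tA_t(W_th_t-\hat p_t)+\kappa_t\zeta_{t+1}+r_t,\tag{12}
$$

*where $\mathbb E[\zeta_{t+1}\mid\mathcal F_t]=0$, $\|\zeta_{t+1}\|\le C\rho_t$ and $\|r_t\|\le C\eta_t\rho_t$.*

*Proof.* Put $y_t=(p_t,h_t)$, $\hat p_t=p_t+\kappa_tH_ty_t$ and $\zeta_{t+1}=M_{t+1}y_t$. Substituting (4) into (11) gives (12) with

$$
r_t=\eta_tA_tH_ty_t+\kappa_tR_{t+1}y_t+f_t+H_{t+1}(\kappa_{t+1}y_{t+1}-\kappa_ty_t).
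$$

Let $N_t=\|p_t\|+\rho_t$. By (4) and (11), $\|y_{t+1}-y_t\|\le C\kappa_tN_t$. In particular, every $N_t$ is finite. Since $|R_{t+1}|\le C\kappa_t$ and $0\le\kappa_t-\kappa_{t+1}\le\kappa_t\eta_t$, we get

$$
\|r_t\|\le C\eta_tN_t,\qquad\|\zeta_{t+1}\|\le LN_t,\qquad\|\hat p_t-p_t\|\le L\kappa_tN_t.\tag{13}
$$

Require $\sqrt{\bar\eta}\le\mu/L^2$. Then $L\kappa_t\le\frac12$, so $N_t\le2(\|\hat p_t\|+\rho_t)$. Also

$$
|I-\kappa_tA_t|\le(1-2\mu\kappa_t+L^2\kappa_t^2)^{1/2}\le1-\mu\kappa_t/2 .
$$

By convexity of the square, for all vectors $p$ and $g$,

$$
|(I-\kappa_tA_t)p+\kappa_tg|^2\le(1-\mu\kappa_t/2)|p|^2+(2\kappa_t/\mu)|g|^2.\tag{14}
$$

Square (12) and take expectations. The noise $\zeta_{t+1}$ is orthogonal to the first two terms. By (13), its second moment and all terms involving $r_t$ contribute at most $C\kappa_t^2N_t^2$. With (14), this gives

$$
\|\hat p_{t+1}\|^2\le(1-\mu\kappa_t/2+C\kappa_t^2)\|\hat p_t\|^2+C\kappa_t\rho_t^2 .
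$$

This $C$ does not depend on $\bar\eta$. Decrease $\bar\eta$ so that the first factor is at most $1-\mu\kappa_t/4$. Note that $\mu\kappa_t/4\ge\eta_t$ and $|\hat p_0|\le\rho_0$. Lemma C.1 now gives $\|\hat p_t\|^2\le C\rho_t^2$. Thus $N_t\le C\rho_t$, and (13) finishes the proof. □

**Lemma C.4** (Averaging). *Let $S_0=0$ and $S_{t+1}=(1-\eta_t)S_t+\eta_t(p_t-W_th_t)$. Let $n_t$ be adapted, with $|n_t|\le\rho_t$ and $|n_{t+1}-n_t|\le\eta_t\rho_t$, and put $d_t=\hat p_t-n_t$. If a 2-slow sequence $\iota_t$ satisfies*

$$
\|(A_{t+1}^{-1}-A_t^{-1})d_{t+1}\|\le\kappa_t\iota_t,
$$

*then $\|S_t\|\le C(\kappa_t\rho_t+\iota_t)$. In particular, $\|S_t\|\le C\kappa_t\rho_t$ under on-policy sampling.*

*Proof.* Put $z_t=S_t+\kappa_tA_t^{-1}d_t$. Multiply (12) by $\kappa_tA_t^{-1}$ and add it to the recursion for $S_t$. Since $\kappa_t^2=\eta_t$, the terms $\eta_tW_th_t$ cancel, and

$$
z_{t+1}=(1-\eta_t)z_t+\eta_tA_t^{-1}\zeta_{t+1}+E_t,
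$$

where

$$
\begin{aligned}
E_t={}&\eta_t\kappa_tA_t^{-1}d_t+\eta_t(p_t-\hat p_t)+\kappa_tA_t^{-1}(r_t-n_{t+1}+n_t)\\
&+(\kappa_{t+1}-\kappa_t)A_{t+1}^{-1}d_{t+1}+\kappa_t(A_{t+1}^{-1}-A_t^{-1})d_{t+1}.
\end{aligned}
$$

By Lemma C.3, each of the first four terms has norm at most $C\eta_t\kappa_t\rho_t$. The last has norm at most $\eta_t\iota_t$. Orthogonality and Young's inequality give

$$
\begin{aligned}
\|z_{t+1}\|^2&\le(1+\eta_t)\big[(1-\eta_t)^2\|z_t\|^2+C\eta_t^2\rho_t^2\big]+(1+\eta_t^{-1})\|E_t\|^2\\
&\le(1-\eta_t)\|z_t\|^2+C\eta_t(\kappa_t\rho_t+\iota_t)^2 .
\end{aligned}
$$

Since $\|z_0\|\le C\kappa_0\rho_0$, Lemma C.1 yields $\|z_t\|\le C(\kappa_t\rho_t+\iota_t)$. The first claim follows from $\|z_t-S_t\|\le C\kappa_t\rho_t$.

Under on-policy sampling, $|A_{t+1}^{-1}-A_t^{-1}|\le C\eta_t$. We may then take $n_t=0$ and $\iota_t=C\kappa_t\rho_t$. □

**Proof of Lemma 4.4.** Lemma C.2, applied to $w_t$ in the $\ell_1$ norm, gives the last two claims. It also gives $|\tilde w_t|_1\le C$ and $|\tilde w_{t+1}-\tilde w_t|_1\le C\kappa_t$. So (11) holds for $(p_t,h_t,f_t)=(u_t,\tilde w_t,0)$ with constant $\rho_t$, and Lemma C.4 gives the first claim. □

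The proofs of Lemma 4.4 and Theorem 4.5 use only the bounds on $|w_t|_1$ and on its increments. They therefore apply to $w_t\equiv\mathbf e_i$, and give

$$
\|U_t\mathbf e_i\|\le C,\qquad\|(\Omega_t-W(\theta_t))\mathbf e_i\|\le C\varepsilon_t\qquad(0\le i\le m).\tag{15}
$$

## D. Detailed Proof of the Second-Order Bound

Put $\nu_t=(\alpha_t+\beta_t)/\eta_t\le2$, $\ell_t^\theta=\tilde\theta_t-\bar\theta_t$ and $\ell_t^w=\tilde w_t-\bar w_t$. Lemma C.2 gives $|\tilde\theta_{t+1}-\tilde\theta_t|\le6L\kappa_t\alpha_t/\eta_t$. We may thus apply Lemmas C.3 and C.4 with

$$
\vartheta_t=\tilde\theta_t,\qquad(p_t,h_t,f_t)=(u_t,\tilde w_t,0),\qquad n_t=\omega_t^\star,
$$

and a large constant $\rho_t$.

*Residual.* By (12),

$$
d_{t+1}=(I-\kappa_tA_t)d_t+\kappa_tA_t(W_t\tilde w_t-n_t)+\kappa_t\zeta_{t+1}+(r_t-n_{t+1}+n_t).
$$

Lemma C.2 gives $|W_t\tilde w_t-n_t|\le C\nu_t$. The last bracket has norm at most $C\kappa_t^2$, and $\|d_t\|\le C$. Squaring and using (14),

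$$
\|d_{t+1}\|^2\le(1-\mu\kappa_t/2)\|d_t\|^2+C\kappa_t(\nu_t^2+\kappa_t).
$$

Lemma C.1 with $\delta_t=C(\nu_t^2+\kappa_t+\Gamma_t^2)$ yields $\|d_t\|\le C(\nu_t+\sqrt{\kappa_t}+\Gamma_t)$. Since $|A_{t+1}^{-1}-A_t^{-1}|\le C\kappa_t\alpha_t/\eta_t$, Lemma C.4 applies with

$$
\iota_t=C\frac{\alpha_t}{\eta_t}\big(\nu_t+\sqrt{\kappa_t}+\Gamma_t\big).
$$

Using $(\alpha_t/\eta_t)\sqrt{\kappa_t}\le(\alpha_t/\eta_t)^2+\kappa_t$, we obtain $\|S_t\|\le C(\kappa_t+\nu_t\alpha_t/\eta_t+\Gamma_t)$.

*Drift.* For $s\in[0,1]$, define

$$
g_t(s)=W(\bar\theta_t+s\ell_t^\theta)(\bar w_t+s\ell_t^w).
$$

Then $g_t(1)=W_t\tilde w_t$ and $g_{t+1}(0)=g_t(\eta_t)$. Hence $Y_t=\omega_t-S_t-g_t(0)$ satisfies

$$
Y_{t+1}=(1-\eta_t)Y_t+\big[(1-\eta_t)g_t(0)+\eta_tg_t(1)-g_t(\eta_t)\big].
$$

The map $W=A^{-1}b$ has a bounded Lipschitz derivative. So $g_t'$ is Lipschitz with constant

$$
C|\ell_t^\theta|\big(|\ell_t^\theta|+|\ell_t^w|_1\big)\le C\nu_t\alpha_t/\eta_t .
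$$

Expand $g_t$ at zero. The constant and linear terms cancel in the square bracket, which is therefore at most $C\eta_t\cdot\nu_t\alpha_t/\eta_t$. Lemma C.1 gives $|Y_t|\le C(\nu_t\alpha_t/\eta_t+\Gamma_t)$.

Finally, $|g_t(0)-\omega_t^\star|\le C\kappa_t$ by Lemma C.2. Adding the three bounds proves Theorem 4.6. □

## E. Detailed Proof of the Equivalence

Let $\ell_t=\tilde w_t-\bar w_t$ and $\rho_t=K\sqrt{m+1}\,\beta_t/\eta_t$, where $K$ is a large constant depending only on $L$ and $\mu$. For a random matrix $Z$ with $m+1$ columns, we have $|Z\ell_t|\le|\ell_t|_1\max_i|Z\mathbf e_i|$. Lemma C.2 then gives

$$
\|Z\ell_t\|\le2L\sqrt{m+1}\,\frac{\beta_t}{\eta_t}\max_i\|Z\mathbf e_i\|.\tag{16}
$$

Put $p_t=u_t-U_t\bar w_t$. By linearity of $\hat F_t$ and the identity $\bar w_{t+1}=\bar w_t+\eta_t\ell_t$,

$$
p_{t+1}=p_t+\kappa_t\hat F_t(p_t,\ell_t)-\eta_tU_{t+1}\ell_t .
$$

By (15), (16) and Lemma C.2, this is an instance of (11) with $h_t=\ell_t$. The average $S_t$ of Lemma C.4 therefore satisfies $\|S_t\|\le C\kappa_t\rho_t$.

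Next put $G_t=\omega_t-\Omega_t\bar w_t$. Direct substitution gives

$$
G_{t+1}=(1-\eta_t)G_t+\eta_tp_t-\eta_t\Omega_{t+1}\ell_t,
$$

and so

$$
G_{t+1}-S_{t+1}=(1-\eta_t)(G_t-S_t)+\eta_t\big(W(\theta_t)-\Omega_{t+1}\big)\ell_t .
$$

By (15), (16) and the Lipschitz property of $W$, the last term has norm at most $C\eta_t\rho_t\varepsilon_t$. Since $G_0=S_0=0$, Lemma C.1 gives $\|G_t-S_t\|\le C\rho_t\varepsilon_t$.

Finally, $\omega_t-\Omega_tw_t=G_t-\kappa_t\Omega_t\ell_t$, and $\|\Omega_t\ell_t\|\le C\rho_t$. Thus $\|\omega_t-\Omega_tw_t\|\le C\rho_t\varepsilon_t$, which proves Theorem 4.7. □

## F. Detailed Proof of the Minimax Bounds

### F.1. Upper bounds

For $\max\{\alpha,\beta\}\le\eta\le\bar\eta$, take

$$
\alpha_t=\alpha,\qquad\beta_t=\beta,\qquad\eta_t=\max\Big\{\eta,\ \frac{16}{t+16/\bar\eta}\Big\}.
$$

This schedule satisfies Assumption 4.1. Since $\Gamma_T\le\eta_T/\bar\eta$, we have $\varepsilon_T\le C(\sqrt\eta+T^{-1/2})+\alpha/\eta$, with $0/0=0$. If a choice of $\eta$ below exceeds $\bar\eta$, the claimed bound is at least a constant and the output $\omega_T=0$ attains it.

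*One critic.* Take $\eta=\max\{\alpha^{2/3},\beta\}$. Theorem 4.5 gives $\mathcal R_k\le C(\Delta(1)+\beta^{1/2})$.

*Critics in rotation.* Put $n=\lfloor\min\{T/q,(q\alpha)^{-2/3}\}\rfloor$. If $n=0$, then $\Delta(q)\ge1$ and the zero output has error at most $C\Delta(q)$.

Otherwise, split the signals into $q$ groups of size at most $k$, and split the last $qn$ steps into $q$ consecutive blocks. During block $j$, train the dedicated critics of group $j$ from zero, using the schedule above with $\beta=0$ and $\eta=\alpha^{2/3}$. By (15), each has error at most $C(\alpha^{1/3}+n^{-1/2})$ at the end of its block. Its target then moves by at most $Cqn\alpha$ before time $T$. Both quantities are at most $C\Delta(q)$.

Combine the critics with the deterministic weights $w_T$. The triangle inequality gives $\mathcal R_k\le C\Delta(q)$. Together with the one-critic bound, this proves the upper bound in (8).

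*Mixed critic.* Run (3) with $w_t$ in place of $\tilde w_t$. Lemma C.4 with $h_t=w_t$ gives $\|S_t\|\le C\kappa_t$. The sequence $Y_t=\omega_t-S_t-\omega_t^\star$ satisfies

$$
Y_{t+1}=(1-\eta_t)Y_t-(\omega_{t+1}^\star-\omega_t^\star).
$$

Lemma C.1 then gives $\|B_T\|\le C(\varepsilon_T+\beta/\eta_T)$. Taking $\eta=(\alpha+\beta)^{2/3}$ proves the upper bound in (9).

### F.2. Proof of Lemma 5.1

The observations at step $t$ are functions of the features and of $\Pi_tX$. The features are independent of $X$, and their law does not depend on $(I,\sigma)$. It therefore suffices to bound the information in $\Pi_tX$.

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The square root of the density of $\xi$ is $\Psi(x)=\prod_i\psi(x_i)$, where $\psi(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\}$. The function $\psi$ is Lipschitz, with $\int\psi'^2=\pi^2/4$ and $\int\psi\psi'=0$. Integrating the derivative of $\Psi$ along a segment gives, for every $v\in\mathbb R^m$,

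$$
\mathsf H^2(\xi+v,\xi)\le\int(v^\top\nabla\Psi)^2=\frac{\pi^2}{4}|v|^2 .
$$

Fix an orthogonal projection $\Pi$. Let $Q_\pm$ be the law of $\Pi X$ given $\sigma\chi=\pm1$, and let $X'=\sum_{i\ne I}\chi_i\mathbf e_i$. Then

$$
\Pi(X'+\mathbf e_I+\xi)=\Pi\big(X'-\mathbf e_I+(\xi+2\Pi\mathbf e_I)\big).
$$

So $Q_+$ and $Q_-$ arise from $\xi+2\Pi\mathbf e_I$ and $\xi$ through the same channel. By data processing, $\mathsf H^2(Q_+,Q_-)\le\pi^2|\Pi\mathbf e_I|^2$.

If $\sigma\chi$ has mean $\tau\in[-\frac12,\frac12]$, the law of $\Pi X$ is

$$
Q_\tau=\tfrac{1+\tau}2Q_++\tfrac{1-\tau}2Q_-\ge\tfrac14(Q_++Q_-).
$$

Bounding the KL divergence by the $\chi^2$ divergence,

$$
\mathrm{KL}(Q_0\,\Vert\,Q_\tau)\le\tau^2\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}\le2\tau^2\mathsf H^2(Q_+,Q_-)\le20\tau^2|\Pi\mathbf e_I|^2 .
$$

Let $P^0$ and $P^\sigma$ be the laws of the whole transcript under the reference problem and under the problem with sign $\sigma$. The chain rule gives

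$$
\mathrm{KL}(P^0\,\Vert\,P^\sigma)\le20\sum_{t<T}\tau_t^2\,\mathbb E^0|\Pi_t\mathbf e_I|^2\le\tfrac18 .
$$

By Pinsker's inequality, $\mathrm{TV}(P^0,P^\pm)\le\frac14$, so $\mathrm{TV}(P^+,P^-)\le\frac12$. By (10), the two targets are $\lambda_{T,I}\tau_T/2$ apart. The two expected errors therefore sum to at least

$$
\tfrac12\lambda_{T,I}\tau_T\big(1-\mathrm{TV}(P^+,P^-)\big)\ge\tfrac14\lambda_{T,I}\tau_T .\qquad\square
$$

### F.3. Lower bounds

Fix a method. Let $c=1/30$, choose $\delta\in[0,c]$, and use the policy path

$$
\theta_t^{(2)}=\big(\delta-\alpha(T-t)\big)_+ .
$$

Then $\tau_t\le\delta$ and $\tau_T\ge\delta/2$. At most $N=\min\{T,\delta/\alpha\}$ steps $t<T$ have $\tau_t\ne0$, where $N=T$ if $\alpha=0$. For every $j\ge1$,

$$
\delta\le c\max\{(j\alpha)^{1/3},(j/T)^{1/2}\}\quad\Longrightarrow\quad\delta^2N\le c^2j.\tag{17}
$$

Write $J_I$ for the sum in Lemma 5.1. If $\beta=0$, only the first step below is needed.

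*The term $\Delta(1)$.* Take $I=1$, $\lambda_t\equiv\mathbf e_1$ and $\delta=c\max\{\alpha^{1/3},T^{-1/2}\}$. By (17), $J_1\le c^2<1/160$. Lemma 5.1 shows that both $\mathcal R_k$ and $\mathcal R_{\rm mix}$ are at least $\delta/16\ge c\,\Delta(1)/32$.

*The term $\min\{\beta^{1/2},\Delta(q)\}$.* For problem $I$, take

$$
\lambda_t=\big(1-\beta(T-t)\big)_+\mathbf e_I,\qquad\delta=c\min\Big\{\beta^{1/2},\ \max\{(q\alpha)^{1/3},(q/T)^{1/2}\}\Big\}.
$$

Fewer than $1/\beta$ steps $t<T$ have $\lambda_t\ne0$. They contribute at most $\delta^2/\beta\le c^2$ to $J_I$.

At all earlier steps the method has seen only zero multipliers, so the reference law of $\Pi_t$ does not depend on $I$. Also $\sum_I|\Pi_t\mathbf e_I|^2=\operatorname{rank}\Pi_t\le k$. Since $q\le4m/k$, (17) gives

$$
\frac1m\sum_{I=1}^mJ_I\le c^2+\delta^2N\frac km\le5c^2<\frac1{160}.
$$

Some $I$ therefore satisfies the hypothesis of Lemma 5.1, and $\mathcal R_k\ge\delta/16$. With the first step, this proves the lower bound in (8).

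*The term $\beta^{1/3}$.* Let $m\ge2$, $I=2$, $\delta=c$ and

$$
\lambda_t=\mathbf e_1+\big(\beta^{1/3}-\beta(T-t)\big)_+\mathbf e_2 .
$$

For a mixed-critic method, the range of $\Pi_t$ lies in the line through $\lambda_t$. Hence $|\Pi_t\mathbf e_2|^2\le\lambda_{t,2}^2\le\beta^{2/3}$. This quantity is nonzero at fewer than $\beta^{-2/3}$ steps $t<T$, so $J_2\le c^2$. Lemma 5.1 gives $\mathcal R_{\rm mix}\ge c\,\beta^{1/3}/16$. With the first step, this proves the lower bound in (9) and completes the proof of Theorem 4.8. □
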